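# AGREEMENT AND MODEL VALIDATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two agents see the same data and apply the same relative entropy test to their models. Each keeps his model until it is rejected, and then adopts the current constant-gain estimate. They differ only in the model with which they start. Do they come to agree?

We answer this question for Gaussian models with $d$ unknown means and known covariance. Both models may influence the data, through any drift that is bounded and Lipschitz on the scale of the test. For $d\ge2$, the logarithm of a small disagreement is asymptotically a martingale, whatever the feedback. Under continuous testing the agents never agree, and their expected cumulative disagreement grows like $\sqrt t$. With a test each period, they agree exactly after an expected number of revisions of order $\log^2(1/\epsilon)$, where $\epsilon\to0$ is the ratio of the gain to the radius of the acceptance region. On a clock determined by the angles between revisions, the time to agreement has the same limit law in all these economies. For $d=1$, agreement takes at least order $1/\epsilon$ revisions.

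JEL Classification Numbers: C12, D83, E58

## 1. Introduction

Models of government learning often assume that the public knows what the government believes. When the government learns recursively, as in Sargent [16], this "Fed watcher" assumption is easy to defend. Anyone who runs the government's algorithm on public data will soon hold nearly the same estimate, because discounting erases initial conditions. This is an adaptive counterpart of the merging of opinions in Blackwell and Dubins [2].

Cho and Kasa [6] propose that governments test their models and revise them only after a rejection. They argue that, as the test becomes stringent, the resulting *validation dynamics* inherit the mean dynamics and large deviations of recursive learning. Their leading example retains the Fed watcher assumption.

However, the usual defense is no longer available. The reference model is the value that the estimate had at the last rejection. The date of that rejection depends on the previous reference model, and so on back to the first one. Nothing in the rule discounts this initial condition. We therefore ask whether a watcher who copies the government's procedure, but starts from a different model, ever catches up.

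We study Gaussian models with $d$ unknown means and known covariance, under a boundedness and Lipschitz condition on the feedback (Assumption 3.1). Let $a$ be the gain, $\rho$ the test threshold, and $\epsilon=a/\sqrt{2\rho}$. There are three findings.

1. If $d=1$, agreement takes at least order $1/\epsilon$ revisions as $\epsilon\to0$.
2. If $d\ge2$, it takes order $\log^2(1/\epsilon)$ revisions. Give each round of revisions the weight $\phi(\pi-\phi)$, where $\phi$ is the angle through which the direction of revision turns. The total weight up to agreement, divided by $\log^2(1/\epsilon)$, converges in law to the exit time of Brownian motion from $[-1,1]$.
3. If $d\ge2$ and testing is continuous, agreement never occurs. The models are close most of the time, but separate infinitely often. Their expected cumulative distance is of order $\sqrt t$.

The last two findings come from an exact cancellation. When one agent rejects slightly before the other, only the component of their disagreement normal to the rejection boundary survives. While the second agent waits, noise creates new disagreement along the boundary. On a logarithmic scale the two effects offset each other, in every dimension $d\ge2$.

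We know of no earlier treatment of this question. The published version of Cho and Kasa's paper [7] studies selection among competing models. Foster and Young [12] and Norman [14] ask whether hypothesis testers approach equilibrium. Validation is an $(S,s)$ rule for beliefs, and our scalar result reflects the familiar fact that common shocks preserve the relative positions of scalar $(S,s)$ agents (Caplin and Spulber [5], Caballero and Engel [4]).

Mathematically, the closest work concerns two reflected Brownian motions driven by the same noise (Cranston and Le Jan [10], Burdzy, Chen, and Jones [3]). We borrow from it the idea of following the logarithm of a small separation through successive boundary events. For smooth stochastic flows, a zero Lyapunov exponent is known to be the borderline case for synchronization (Baxendale [1], Cranston, Gess, and Scheutzow [9]). That theory does not apply to discontinuous revisions. We pass from local estimates to long-run behavior with test functions in the manner of Lamperti [13].

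Section 2 explains the mechanism in a Phillips curve example, and Section 3 sets up the general model. Section 4 proves the three findings. Section 5 treats linear economies and shows how an observer can recover the government's model exactly. Section 6 concludes.

## 2. An Example

We simplify the example of [6, 8, 16]. Unemployment and inflation satisfy

$$u_t=u^*-\theta(y_t-y_t^e)+v_{1t},\qquad y_t=y_t^*+v_{2t},$$

where $y_t^*$ is the government's target, $y_t^e$ is expected inflation, and the shocks are independent and Gaussian. Suppose that the covariance matrix of the shocks to $X_t=(u_t,y_t)$ is known. A model is then a mean vector $\gamma=(\gamma_u,\gamma_y)$, and its regression line passes through $\gamma$ with slope $-\theta$. A government that minimizes $\mathsf E(u^2+y^2)$ along this line chooses

$$y^*(\gamma)=\frac{\theta(\gamma_u+\theta\gamma_y)}{1+\theta^2}.$$

The government holds $\gamma^1$. The private sector holds a replica $\gamma^2$ and expects $y^*(\gamma^2)$. The actual mean of the data is

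$$T(\gamma^1,\gamma^2)=\big(u^*-\theta[y^*(\gamma^1)-y^*(\gamma^2)],\ y^*(\gamma^1)\big).\tag{2.1}$$

**2.1. Recursive learning.** If both sides use $\gamma^i_{t+1}=\gamma^i_t+a(X_{t+1}-\gamma^i_t)$, then $\gamma^1_t-\gamma^2_t=(1-a)^t(\gamma_0^1-\gamma_0^2)$. Cumulative disagreement is finite.

**2.2. Model validation.** Now let the discounted sample mean be public, and let each side adopt it only when it is too far from that side's model. Policy depends only on the intercept $\gamma_u+\theta\gamma_y$. The test could therefore be applied to this one number, or to both means. The second test monitors a statistic that is irrelevant to policy, yet it makes the government much easier to track.

**2.3. Observations.** The following heuristic is made rigorous in Section 4. Normalize the acceptance regions to be unit balls. Suppose that the government has just rejected, and that the estimate is a small distance $h$ from the boundary of the watcher's ball, whose outward normal is $n$.

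On this scale the boundary is flat and the drift is negligible. The watcher rejects after the estimate has moved by $h\zeta$, where $\zeta$ is the point at which Brownian motion hits a hyperplane at unit distance. The two new models differ by $h\zeta$. If the next rejection occurs in direction $\omega$, the agent who does not reject is at distance

$$h'\approx h\,|\langle\omega,\zeta\rangle|$$

from his boundary. With one parameter, $h'=h$. With several, $\zeta$ is distributed as $Z/\langle Z,n\rangle$ for a standard normal vector $Z$. Since $\langle Z,\omega\rangle$ and $\langle Z,n\rangle$ have the same law, $\log(h'/h)$ has mean zero for every $\omega$. Feedback affects the direction $\omega$, but this leaves the mean unchanged.

Thus $\log(1/h)$ should behave like a reflected random walk. Simultaneous rejection becomes likely when $h$ is comparable to one period's noise $\epsilon$. The walk needs about $\log^2(1/\epsilon)$ steps to get there.

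## 3. A General Framework

**3.1. Validation with two agents.** Agent $i\in\{1,2\}$ has reference model $N(\gamma^i,I)$ on $\mathbb R^d$. Any known nonsingular covariance can be normalized in this way. The data and the public estimate follow

$$X_{t+1}=T(\gamma^1_t,\gamma^2_t)+\xi_{t+1},\qquad \hat\mu_{t+1}=\hat\mu_t+a(X_{t+1}-\hat\mu_t),$$

with $\xi_t$ i.i.d. $N(0,I)$. The relative entropy of $N(\hat\mu_t,I)$ with respect to agent $i$'s model is $\frac12|\hat\mu_t-\gamma^i|^2$. When it is at least $\rho$, he replaces $\gamma^i$ by $\hat\mu_t$. This is the Gaussian procedure of [6], with known covariance and with old data retained.

Put $r=\sqrt{2\rho}$ and $\epsilon=a/r$. Set $x=\hat\mu/r$ and $g^i=\gamma^i/r$, and give each period length $\epsilon^2$. Call the multiples of $\epsilon^2$ *test dates*, and let $[t]$ be the last test date not after $t$. The estimates are exactly the values at test dates of

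$$dx(t)=b\big(x([t]),g^1([t]),g^2([t])\big)\,dt+dW(t),\tag{3.2}$$

where $W$ is standard Brownian motion and $b=(T(rg^1,rg^2)-rx)/\epsilon$. At a test date, agent $i$ sets $g^i=x$ if $|x-g^i|\ge1$. The drift is evaluated after any revision.

We allow a general function $b$ in (3.2). We also allow $\epsilon=0$, meaning that $[t]=t$ and every instant is a test date.

**Assumption 3.1.** *(1) On the set where $|x-g^1|\le1$ and $|x-g^2|\le1$, the function $b$ is bounded by $M$ and is $M$-Lipschitz, where $M\ge1$.*

*(2) Initially one model equals $x(0)$, and the other is at distance $v_0\in(0,1)$ from it.*

In original units, the bound says that the systematic forecast error is at most $M\epsilon$. This is the order of the sampling error over the $\epsilon^{-2}$ periods that a model typically survives. No stability condition is imposed.

Write $\beta=\sup|b|$. Throughout, $c,C>0$ denote constants that depend only on $d,M,v_0$ and may change from line to line. We always take $\epsilon$ sufficiently small.

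**3.2. Rounds.** Call $|g^1-g^2|$ the *gap*. If a rejection occurs when the estimate is $y$, define its *slack*, using the models before revision, by

$$\chi=\big(1-\min_i|y-g^i|\big)^+.$$

If $\chi=0$, both agents reject and they agree forever. Otherwise exactly one rejects, and the new gap is $1-\chi$. By the triangle inequality,

$$\chi\le\text{the gap before the rejection}.\tag{3.3}$$

Hence a rejection with slack above $1/2$ is followed by one with slack below $1/2$.

Count time $0$ as a rejection with slack $1-v_0$. Let $\tau_0<\tau_1<\cdots$ be the rejection dates with slack at most $1/2$, and let $h_k$ be the slack at $\tau_k$. *Round $k$* is the interval $(\tau_k,\tau_{k+1}]$. It contains one or two rejection dates. The number of rounds needed for agreement is

$$N=\inf\{k:h_k=0\}.$$

For $k<N$, the agent who did not reject at $\tau_k$ is the *follower*. Let $n_k$ be the unit vector from his model toward $x(\tau_k)$, and put $n_N=n_{N-1}$. Let $\phi_k\in[0,\pi]$ be the angle between $n_k$ and $n_{k+1}$, and define

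$$q_k=\phi_k(\pi-\phi_k),\qquad A_k=\sum_{j<k}q_j.$$

For $d\ge2$, the mean weight of a uniformly random new direction is

$$\sigma_d^2=\frac{\int_0^\pi\phi(\pi-\phi)\sin^{d-2}\phi\,d\phi}{\int_0^\pi\sin^{d-2}\phi\,d\phi}.$$

For example, $\sigma_2^2=\pi^2/6$ and $\sigma_3^2=2$. We write $\mathsf P_k,\mathsf E_k$ for conditioning on the history at $\tau_k$.

Bounded drift has two standard consequences. First, let $\mathsf Q$ be the law under which $x$ is Brownian motion. For an event $E$ determined by time $t$, Girsanov's theorem and the Cauchy–Schwarz and Pinsker inequalities give

$$\mathsf P(E)^2\le e^{M^2t}\mathsf Q(E),\qquad \mathsf Q(E)^2\le e^{M^2t}\mathsf P(E),\qquad |\mathsf P(E)-\mathsf Q(E)|\le M\sqrt t.\tag{3.4}$$

Second, between test dates that are one to two time units apart, $x$ moves by more than $4$ with conditional probability at least $c$. Waiting times for a rejection, and exit times from balls of radius at most $2$, therefore have conditional tails bounded by $Ce^{-ct}$. Since the path has diameter at least $1/2$ in every round, we obtain

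$$\mathsf P_k(\tau_{k+1}-\tau_k>t)\le Ce^{-ct},\qquad \mathsf E_k\min(\tau_{k+1}-\tau_k,1)\ge c.\tag{3.5}$$

## 4. Results

Assumption 3.1 is in force throughout this section.

**4.1. One parameter.** In the scalar case, only overshoots of the test boundary can bring the agents together.

**Proposition 4.1.** *Let $d=1$. If $\epsilon=0$, the gap is always at least $\min(v_0,1-v_0)$. If $\epsilon>0$, then $\mathsf P(N\le n)\le C\epsilon(n+1)$ for all $n$. In particular, $\mathsf EN\ge c/\epsilon$.*

*Proof.* A revision moves a model by $\pm(1+o)$, where $o\ge0$ is the overshoot. It changes the distance of $g^1-g^2$ from $\mathbb Z$ by at most $o$. When $\epsilon=0$ there are no overshoots, which proves the first claim.

If $Y\sim N(m,\epsilon^2)$ and $m\le1+\epsilon$, then $\mathsf E[Y-1\mid Y\ge1]\le C\epsilon$, because the normal mean residual life is decreasing. Since $M\epsilon^2\le\epsilon$, this applies to each boundary of each agent in every period. The total overshoot at the first $2n+1$ rejection dates thus has mean at most $C\epsilon(n+1)$. On $\{N\le n\}$ it is at least $\min(v_0,1-v_0)$. Apply Markov's inequality. *Q.E.D.*

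**4.2. A single round.** For the rest of this section, $d\ge2$. The basic identity is a classical calculation with the Cauchy distribution.

**Lemma 4.2.** *Let $n,\omega$ be unit vectors at angle $\phi$. Let $\zeta$ be the point where Brownian motion from $0$ first hits $\{\langle x,n\rangle=1\}$. Then $\log|\langle\omega,\zeta\rangle|$ has mean zero, variance $\phi(\pi-\phi)$, and exponential tails uniformly in $\omega$.*

*Proof.* The hitting time is distributed as the inverse square of a standard normal, and is independent of the tangential motion. Hence $\zeta$ has the law of $Z/\langle Z,n\rangle$, with $Z\sim N(0,I)$. Our variable is distributed as $\log|\langle Z,\omega\rangle|-\log|\langle Z,n\rangle|$, which gives the mean and the tails.

In polar coordinates this difference is $\log|\cos(V-\phi)|-\log|\cos V|$, with $V$ uniform. The Fourier series $\log|2\cos V|=\sum_{j\ge1}(-1)^{j+1}j^{-1}\cos2jV$ and Parseval's identity give the variance $\sum_{j\ge1}j^{-2}(1-\cos2j\phi)=\phi(\pi-\phi)$. *Q.E.D.*

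The next lemma says that an agent who is close to rejecting soon does so.

**Lemma 4.3.** *Let $S$ be a finite stopping time, and let $g$ be known at $S$, with $|x(S)-g|\ge1-s$ for some $s\in[0,1/2]$. Let $U$ be the first test date from $S$ onward at which $|x-g|\ge1$. Put $\delta=s+\epsilon$. If $\lambda\ge1$ and $\lambda\delta\le1$, then with conditional probability at least $1-C\lambda^{-1/4}$,*

$$U-S\le\lambda\delta^2,\qquad \sup_{S\le t\le U}|x(t)-x(S)|\le\lambda\delta.$$

*Proof.* We may assume that $\delta>0$ and $\lambda$ is large. Consider $B(t)=[W(S+\delta^2t)-W(S)]/\delta$ on $[0,\lambda]$. In these units, test dates are at most $1$ apart, and the drift contributes at most $M\lambda\delta\le M$.

Let $n$ be the unit vector from $g$ toward $x(S)$. By the reflection principle and Gaussian tail bounds, the following all hold outside an event of probability $C\lambda^{-1/4}$:

- $\langle B,n\rangle$ reaches $2\lambda^{1/4}$ by time $\lambda-1$;
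- $B$ oscillates by at most $\lambda^{1/4}$ on every unit interval;
- $\sup|B|\le\lambda/2$.

Then $\langle x-x(S),n\rangle\ge(\lambda^{1/4}-M)\delta\ge s$ at some test date in the interval. Both conclusions follow. *Q.E.D.*

Apply the lemma with $s=0$ at the first time that $x$ touches either agent's boundary. It shows that the estimate $y$ at the next rejection satisfies

$$\mathsf P\big(\max_i|y-g^i|>1+\lambda\epsilon\big)\le C\lambda^{-1/4}\qquad(\lambda\ge1,\ \lambda\epsilon\le1).\tag{4.6}$$

**Lemma 4.4.** *Start at a test date with the estimate and one model at the origin. Let the other model be $v$, with $0<|v|<1$, and let $\chi$ be the next slack.*

*(a) For $w\ge0$, $\mathsf P(\chi\le w)\le C\big((w+\epsilon)/|v|\big)^c$.*

*(b) For each $w\in(0,1)$ there is $p>0$ such that, for small $\epsilon$, $|v|\le1-w$ implies $\mathsf P(\chi\le w|v|)\ge p$.*

*(c) For each $K$ there is $p>0$ such that, for small $\epsilon$, $|v|\le K\epsilon$ implies $\mathsf P(\chi=0)\ge p$.*

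*Proof.* Let $y$ be the estimate at the next rejection.

(a) Put $\delta=w+\epsilon$ and $\eta=\delta/|v|$. It suffices to treat small positive $\eta$. Set $\lambda=\eta^{-1/2}$, and let $R$ be the first time that $|x|=1-w$.

On $\{\chi\le w\}$, the rejection occurs no earlier than $R$. By Lemma 4.3 and (4.6), apart from an event of probability $C\eta^{1/8}$, we then have $|y-x(R)|\le\lambda\delta$, and both $|y|$ and $|y-v|$ lie in $[1-w,1+\lambda\epsilon]$. Subtracting their squares gives

$$\big|\langle x(R),v/|v|\rangle-|v|/2\big|\le C\eta^{1/2}.$$

Under $\mathsf Q$, $x(R)$ is uniform on a sphere, so this event has probability at most $C\eta^{1/4}$. By (3.4), its $\mathsf P$-probability is at most $Ce^{-ct}+Ce^{M^2t/2}\eta^{1/8}$ for every $t$. Take $t=\log(1/\eta)/(8M^2)$.

(b) Since $d\ge2$, there is a point $z$ with $|z|=|z-v|=1$. By (3.4), the event that $|x(t)-tz|\le w^2/8$ for all $t\le2$ has probability bounded below, uniformly in $v$.

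For $t\le1$, both $|tz|$ and $|tz-v|$ are at most $1-(1-t)w$. On this event, provided $\epsilon^2\le w^2/8$, the next rejection therefore occurs between times $1-w/8$ and $1+w^2/4$. Thus $|y-z|\le w/2$, and

$$\chi\le\big||y|-|y-v|\big|\le\big||y|^2-|y-v|^2\big|=2|\langle y-z,v\rangle|\le w|v|.$$

(c) Nobody rejects before the first time $S$ at which $|x|=1-(K+1)\epsilon$. With probability bounded below, $x$ is within $\epsilon/2$ of $x(S)$ at the next test date, and in the following period moves at least $(2K+2)\epsilon$ in the direction of $x(S)$. Then neither agent rejects at the first of these dates, and both reject at the second. *Q.E.D.*

Now define

$$\ell=\log(1/\epsilon),\qquad L_k=\min\{\log(1/h_k),\ell\},\qquad \Delta_k=L_{k+1}-L_k.$$

When $\epsilon=0$ we have $\ell=\infty$, and Lemma 4.4(a) shows that every $h_k$ is positive almost surely. The next proposition says that $L_k$ is nearly a martingale away from the ends of $[0,\ell]$.

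**Proposition 4.5.** *There is $\alpha\in(0,1/16]$ such that the following hold on $\{k<N\}$, with*

$$\psi_{0,k}=e^{-\alpha L_k},\qquad\psi_{1,k}=e^{-\alpha(\ell-L_k)},\qquad\psi_k=\psi_{0,k}^2+\psi_{1,k}^2.$$

*(a) $\mathsf P_k(|\Delta_k|>u)\le Ce^{-cu}$ for all $u>0$.*

*(b) For each $u>0$ there is $p(u)>0$ such that $\mathsf P_k(\Delta_k\ge u\text{ or }h_{k+1}=0)\ge p(u)$ for small $\epsilon$.*

*(c) $|\mathsf E_k\Delta_k|+|\mathsf E_k(\Delta_k^2-q_k)|\le C\psi_k$.*

*(d) $|\mathsf E_kq_k-\sigma_d^2|\le C(\beta+\psi_k)$.*

*None of the constants depends on $v_0$.*

*Proof.* Drop the index $k$ and write $h'=h_{k+1}$. Translate time and space so that the round starts at time $0$ with $x=0$. The follower's model is $v=-(1-h)n$.

(a) If $\Delta>u$, then both $\epsilon$ and $h'$ are less than $e^{-u}h$. By (3.3), the gap before each of the round's rejections is at least $h$. Applying Lemma 4.4(a) at most twice bounds this probability by $Ce^{-cu}$.

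If $\Delta<-u$, then $h'>e^u\max(h,\epsilon)$, so this last quantity is below $1/2$. For $u\ge\log2$, apply Lemma 4.3 with $s=h$ and $\lambda=e^u/2$. Except with probability $Ce^{-u/4}$, the follower rejects alone and leaves a gap of at most $e^u\max(h,\epsilon)$. By (3.3), $h'$ is then no larger than that gap.

(b) Fix $K\ge1$ so that Lemma 4.3 with $\lambda=K$ has success probability at least $1/2$. Put $h_*=1/(8K)$. If $h\ge h_*$, apply Lemma 4.4(b) with $w=e^{-u}h_*$, taking $\epsilon\le w$.

If $h<h_*$, then with probability at least $1/2$ the follower rejects alone and leaves a gap of at most $K(h+\epsilon)\le1/4$. When $h\ge e^u\epsilon$, apply Lemma 4.4(b) to the next rejection, with $w=e^{-u}/(2K)$. When $h<e^u\epsilon$, apply Lemma 4.4(c).

(c) Put $\eta=h+\epsilon/h$. By (a) we may assume that $\eta$ is small, in which case $\eta=e^{-L}+e^{-(\ell-L)}$. It suffices to obtain errors $C\eta^c$, and then choose $\alpha$ small. Call an event *likely* if it fails with probability at most $C\eta^c$. Set $\lambda=\eta^{-1/8}$ and $s=\eta^{1/2}$.

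*Step 1: the follower's rejection.* Let $S$ be the first time that $\langle x,n\rangle=h(1-s)$, and put $\zeta=x(S)/[h(1-s)]$. Under $\mathsf Q$, the event

$$S\le\lambda h^2,\qquad\sup_{t\le S}|x(t)|\le\lambda h$$

fails with probability at most $C\lambda^{-1/2}$. By (3.4) with $t=\lambda h^2$, it is likely under $\mathsf P$. The law of $\zeta$ on this event is within $C\eta^c$, in total variation, of the law in Lemma 4.2.

On this event nobody rejects up to time $S$, because $\lambda h<1$ and

$$|x-v|^2\le(1-h)^2+2(1-h)h(1-s)+\lambda^2h^2\le1-hs+\lambda^2h^2<1.$$

Also $|x(S)-v|\ge1-hs$. Apply Lemma 4.3 with $\delta=hs+\epsilon\le2hs$. It is likely that the follower rejects alone, at a date $U$ and a point $z$ satisfying

$$|z-h\zeta|\le Ch\eta^{3/8},\qquad |z|\le2\lambda h\le2\eta^{7/8}.\tag{4.7}$$

*Step 2: the next direction is nearly independent of $\zeta$.* Condition on such a history up to $U$. The models are now $0$ and $z$. Let $R$ be the first subsequent time at which $|x-z|=1-s$, and put $\omega=(x(R)-z)/(1-s)$. Since $|z|<s$, nobody rejects in $(U,R]$.

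Compare $x(U+\cdot)-z$ with the diffusion

$$d\bar x=b(\bar x,0,0)\,dt+dW,\qquad\bar x(0)=0,$$

stopping both at radius $1-s$. Let $\nu$ be the law of the exit direction of $\bar x$. It depends on the state at the start of the round, but not on $z$ or $\zeta$.

Along a given path, the two drifts differ by at most $M(2|z|+|x(t)-x([t])|)$. By Girsanov's theorem, the relative entropy of the first stopped law with respect to the second is at most

$$C\,\mathsf E\int_U^R\big(|z|^2+|x(t)-x([t])|^2\big)dt\le C(|z|^2+\epsilon^2).$$

For the last inequality, each period begun before $R$ contributes $O(\epsilon^4)$ to the second term, and the expected number of such periods is $O(\epsilon^{-2})$. That term vanishes when $\epsilon=0$.

By Pinsker's inequality, the conditional law of $\omega$ is within $C\eta^{7/8}$ of $\nu$. On an enlarged probability space, it is therefore likely that $(\zeta,\omega)=(\zeta^*,\omega^*)$, where $\zeta^*$ has the law in Lemma 4.2, $\omega^*$ has law $\nu$, and the two are independent.

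*Step 3: the new slack.* Let $y$ be the estimate at the next rejection. By Lemma 4.3 at time $R$ and by (4.6), it is likely that

$$|y-\omega|\le C\eta^{3/8},\qquad 1\le\max(|y|,|y-z|)\le1+h\eta^{7/8}.$$

Together with (4.7), this gives

$$|y|-|y-z|=\frac{\langle2y-z,z\rangle}{|y|+|y-z|}=h\langle\omega,\zeta\rangle+O(h\eta^{1/4}).$$

Hence $h'=h|\langle\omega,\zeta\rangle|+O(h\eta^{1/4})$.

By Lemma 4.2, it is also likely that $|\langle\omega^*,\zeta^*\rangle|\ge\eta^{1/8}$. Then $h'>h\eta\ge\epsilon$ and $n_{k+1}=\omega^*+O(\eta^{3/8})$. Define $\Delta^*=-\log|\langle\omega^*,\zeta^*\rangle|$ and $q^*=\phi^*(\pi-\phi^*)$, where $\phi^*$ is the angle between $n$ and $\omega^*$. We have shown that it is likely that

$$|\Delta-\Delta^*|+|q-q^*|\le C\eta^{1/8}.$$

All four variables have bounded fourth moments, so by Cauchy–Schwarz the exceptional event changes their first two moments by at most $C\eta^c$. Conditioning on $\omega^*$ in Lemma 4.2 gives $\mathsf E\Delta^*=0$ and $\mathsf E(\Delta^*)^2=\mathsf Eq^*$. This proves (c).

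(d) The stopped law of $\bar x$ has relative entropy at most $C\beta^2$ with respect to stopped Brownian motion. Thus $\nu$ is within $C\beta$ of the uniform law, and $|\mathsf Eq^*-\sigma_d^2|\le C\beta$. *Q.E.D.*

**4.3. Many rounds.** We next bound the accumulated errors. For a process $Y_k$, write $\mathcal DY_k=\mathsf E_kY_{k+1}-Y_k$. When $\epsilon=0$, terms containing $\psi_{1,k}$ are omitted.

**Lemma 4.6.** *There are adapted processes $0\le F_k\le L_k$ and, for $\epsilon>0$, $0\le G_k\le C$, such that on $\{k<N\}$,*

$$\mathcal DF_k\ge c\psi_{0,k}-C\psi_{1,k},\tag{4.8}$$

$$\mathcal DG_k\ge c\psi_{1,k}-Ce^{-\alpha\ell}.\tag{4.9}$$

*Moreover,*

$$|\mathcal D(L_k^2)-\mathsf E_kq_k|\le C(\psi_{0,k}+\ell\psi_{1,k}),\qquad\mathsf E_kq_k\ge c-C(\psi_{0,k}+\psi_{1,k}).\tag{4.10}$$

*Proof.* Away from the endpoints, convexity outweighs the error in the martingale property. Near them we use Proposition 4.5(b). That proposition gives, in particular,

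$$\mathsf P_k(\Delta_k\ge1)\ge p(1)\quad\text{if }L_k\le\ell-1.\tag{4.11}$$

Let $f(s)=e^{-\alpha s}-1+\alpha s\ge0$, and let $u_0$ be a large constant.

Set $F_k=f((L_k-u_0)^+)$. This is a convex function of $L_k$ with slope in $[0,\alpha]$. If $u_0\le L_k\le\ell-1$, convexity and (4.11) give

$$\mathcal DF_k\ge p(1)f(1)\psi_{0,k}-C\psi_k,$$

which implies (4.8) for large $u_0$. If $L_k<u_0$, then $F_k=0$ and $\mathcal DF_k\ge p(u_0+1)f(1)$. If $L_k>\ell-1$, then $\mathcal DF_k\ge-C$ and $\psi_{1,k}\ge e^{-\alpha}$. So (4.8) holds in all cases.

Set $G_k=\psi_{1,k}+(2/p(u_0))\mathbf 1\{h_k=0\}$. If $u_0\le L_k\le\ell-u_0$, then for large $u_0$,

$$\mathcal DG_k\ge\psi_{1,k}\big[p(1)(e^\alpha-1-\alpha)-C\psi_k\big]\ge c\psi_{1,k}.$$

If $L_k>\ell-u_0$, then $\Delta_k\ge u_0$ is impossible. Agreement therefore has probability at least $p(u_0)$, and $\mathcal DG_k\ge1$. If $L_k<u_0$, then $\mathcal DG_k\ge-\psi_{1,k}$ and $\psi_{1,k}\le Ce^{-\alpha\ell}$. This proves (4.9).

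Finally, $\mathcal D(L_k^2)=2L_k\mathsf E_k\Delta_k+\mathsf E_k\Delta_k^2$ and $(1+L_k)\psi_k\le C(\psi_{0,k}+\ell\psi_{1,k})$. Thus (4.10) follows from Proposition 4.5(c) and (4.11). *Q.E.D.*

Let $\Theta$ be the exit time from $[-1,1]$ of a standard scalar Brownian motion started at $0$. Its Laplace transform is $1/\cosh\sqrt{2\lambda}$. Note that $L_0$ has moments of all orders, bounded uniformly in $\epsilon$, by Lemma 4.4(a).

**Theorem 4.7.** *Let $d\ge2$, let Assumption 3.1 hold, and let $\epsilon>0$ be small.*

*(a) Both $\mathsf EN$ and $\mathsf E\tau_N$ lie between $c\ell^2$ and $C\ell^2$. The upper bounds are uniform over initial states.*

*(b) $|\mathsf EA_N-\ell^2|\le C\ell$, and for each $\lambda>0$,*

$$\mathsf E\exp(-\lambda A_N/\ell^2)=\frac1{\cosh\sqrt{2\lambda}}+O(1/\ell),$$

*uniformly over drifts with the given $M$. In particular, $A_N/\ell^2\Rightarrow\Theta$ as $\epsilon\to0$.*

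*(c) $\mathsf E|A_N-\sigma_d^2N|\le C(\ell+\beta\ell^2)$. If $\beta\to0$ as well, then $\sigma_d^2N/\ell^2\Rightarrow\Theta$.*

*Proof.* Put $m=\mathsf E(N\wedge n)$ and $\Sigma_i=\mathsf E\sum_{k<N\wedge n}\psi_{i,k}$. Summing (4.8)–(4.10) yields

$$\Sigma_0\le C\ell+C\Sigma_1,\qquad\Sigma_1\le C+Ce^{-\alpha\ell}m,\qquad m\le C(\ell^2+\Sigma_0+\ell\Sigma_1).$$

Since $\ell e^{-\alpha\ell}\to0$, these imply

$$m\le C\ell^2,\qquad\Sigma_0\le C\ell,\qquad\Sigma_1\le C,\tag{4.12}$$

uniformly in $n$ and $L_0$. Let $n\to\infty$. Then $N$ is finite almost surely, and $L_N=\ell$.

Summing the first inequality in (4.10) gives $\mathsf EA_N=\ell^2+O(\ell)$. Since $q_k\le\pi^2/4$, this also gives the lower bound on $\mathsf EN$. The bounds on $\mathsf E\tau_N$ follow from (3.5). An arbitrary initial state leads to agreement or to the start of a round within two rejections, which completes (a).

For (b), put $\vartheta=\sqrt{2\lambda}/\ell$ and $Y_k=\cosh(\vartheta L_k)e^{-\vartheta^2A_k/2}$. Since $\vartheta L_k$ is bounded, Taylor's formula and Proposition 4.5 give

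$$\begin{aligned}
|\mathcal DY_k|&\le\vartheta\sinh(\vartheta L_k)|\mathsf E_k\Delta_k|+\tfrac12\vartheta^2\cosh(\vartheta L_k)|\mathsf E_k(\Delta_k^2-q_k)|+O(\vartheta^3)\\
&=O(\ell^{-2}\psi_{0,k}+\ell^{-1}\psi_{1,k}+\ell^{-3}).
\end{aligned}$$

By (4.12), $\mathsf EY_N=\mathsf EY_0+O(1/\ell)=1+O(1/\ell)$. As $Y_N=\cosh(\sqrt{2\lambda})e^{-\lambda A_N/\ell^2}$, this proves (b).

For (c), write

$$A_N-\sigma_d^2N=\sum_{k<N}(q_k-\mathsf E_kq_k)+\sum_{k<N}(\mathsf E_kq_k-\sigma_d^2).$$

The first sum has second moment at most $C\,\mathsf EN\le C\ell^2$. By Proposition 4.5(d) and (4.12), the second has mean absolute value at most $C(\beta\ell^2+\ell)$. *Q.E.D.*

Because $q_k\le\pi^2/4$, no feedback satisfying Assumption 3.1 can bring $\mathsf EN$ below $(4/\pi^2)\ell^2-O(\ell)$.

Agreement occurs because tests are run at discrete dates. With continuous testing, $L_k$ has no upper endpoint, and it keeps returning to the lower one.

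**Theorem 4.8.** *Let $d\ge2$ and $\epsilon=0$, and let Assumption 3.1 hold.*

*(a) Almost surely the models never coincide, and $k^{-1}\log h_k\to0$.*

*(b) Almost surely $\int_0^\infty|g^1-g^2|\,ds=\infty$. For all large $t$,*

$$c\sqrt t\le\mathsf E\int_0^t|g^1(s)-g^2(s)|\,ds\le C\sqrt t.$$

*(c) If $b=0$, then $k^{-1/2}\log(1/h_k)\Rightarrow\sigma_d|Z|$, where $Z$ is a standard normal variable.*

*Proof.* We have already seen that $N=\infty$. Proposition 4.5 gives $|\mathcal D(L_k^2)|\le C$ and $\mathcal D(L_k^4)\le C(1+L_k^2)$. Hence $\mathsf EL_n^2\le Cn$ and $\mathsf EL_n^4\le Cn^2$ for $n\ge1$. The Borel–Cantelli lemma proves (a).

For a bounded stopping index $J$, (4.8) gives

$$\mathsf E\sum_{k<J}\psi_{0,k}\le C\,\mathsf EL_J\le C(1+\mathsf EJ)^{1/2}.\tag{4.13}$$

The inequality between the outer terms extends to all $J$ by monotone convergence.

*Upper bound in (b).* Suppose $h_k<1/4$, and apply Lemma 4.3 with $\lambda=h_k^{-1/2}$. Except with probability $Ch_k^{1/8}$, the follower rejects within time $h_k^{3/2}$ and leaves a gap of at most $h_k^{1/2}$ for the rest of the round. The gap never exceeds $1$. By (3.5) and Cauchy–Schwarz,

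$$\mathsf E_k\int_{\tau_k}^{\tau_{k+1}}|g^1-g^2|\,ds\le Ch_k^{1/16}\le C\psi_{0,k}.$$

For $h_k\ge1/4$ this bound is immediate. Take $J=\min\{k:\tau_k\ge t\}$. The second part of (3.5) gives $\mathsf EJ\le C(1+t)$. Since $\mathsf E\tau_0\le C$, (4.13) proves the upper bound.

*Lower bound and divergence.* By (4.10) and (4.13), $\mathsf EL_n^2\ge cn$ for large $n$. Hölder's inequality then gives

$$\mathsf EL_n\ge(\mathsf EL_n^2)^{3/2}(\mathsf EL_n^4)^{-1/2}\ge c\sqrt n.$$

Let $H_k=L_k-e^{-\alpha L_k}$. By concavity and (4.11), $\mathcal DH_k\le C\psi_{0,k}^2-c\psi_{0,k}$. For a large constant $u_1$, we thus have $\mathcal DH_k\le C\mathbf 1\{L_k<u_1\}$. Summing gives

$$\sum_{k<n}\mathsf P(L_k<u_1)\ge c\sqrt n\qquad\text{for large }n.\tag{4.14}$$

Started at any index and stopped when $L_k<u_1$, the process $H_k$ is a supermartingale bounded below, so it converges. But (4.11) implies that $H_k$ rises by at least $1$ infinitely often. Hence the stopping must occur, and $L_k<u_1$ infinitely often almost surely.

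When $L_k<u_1$, there is conditional probability at least $c$ that $x$ stays within $e^{-u_1}$ of $x(\tau_k)$ for one unit of time. Nobody rejects during that time, and the gap is at least $1/2$. The conditional Borel–Cantelli lemma shows that the integral diverges. Also,

$$\mathsf E\int_0^t|g^1-g^2|\,ds\ge c\sum_{k<n}\mathsf P(L_k<u_1,\ \tau_k\le t-1).$$

Take $n=\lfloor\delta t\rfloor$, with $\delta>0$ so small that (3.5) gives $\mathsf P(\tau_n>t-1)\le Ce^{-ct}$. The lower bound follows from (4.14).

*Part (c).* Put $\vartheta=\lambda/\sqrt n$, with $\lambda>0$ fixed. Since $\beta=0$, Proposition 4.5 gives

$$\mathsf E_k\cos(\vartheta L_{k+1})=\big(1-\tfrac12\vartheta^2\sigma_d^2\big)\cos(\vartheta L_k)+O(\vartheta^2\psi_{0,k}+\vartheta^3).$$

Iterating and using (4.13), we get $\mathsf E\cos(\lambda L_n/\sqrt n)\to e^{-\lambda^2\sigma_d^2/2}$. The left side is the characteristic function of $L_n/\sqrt n$ multiplied by an independent random sign. *Q.E.D.*

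## 5. Discussion and Extensions

We draw two consequences. The first removes the drift bound for stable linear economies with a stringent test. The second returns to the Fed watcher assumption.

**5.1. Linear economies.** Suppose that

$$T(\gamma^1,\gamma^2)=\gamma^e+B_1(\gamma^1-\gamma^e)+B_2(\gamma^2-\gamma^e).$$

Assume that the self-confirming equilibrium $\gamma^e$ is E-stable [11], meaning that every eigenvalue of $\Lambda=B_1+B_2-I$ has negative real part.

**Corollary 5.1.** *Let $a\to0$ with $\rho/a^2\to\infty$ and $(\rho/a)\log\log(1/a)\to0$. Suppose that $|\hat\mu_0-\gamma^e|=O(\sqrt a)$ and that Assumption 3.1(2) holds with $v_0$ fixed. If $d\ge2$, then $\sigma_d^2N/\ell^2\Rightarrow\Theta$. If $d=1$, then $N/\ell^2\to\infty$ in probability.*

*Proof.* Take $\gamma^e=0$, and let constants depend on the economy. Both models are within $r=o(\sqrt a)$ of the estimate, so

$$\hat\mu_{t+1}=(I+a\Lambda)\hat\mu_t+a\xi_{t+1}+O(ar),\qquad\|(I+a\Lambda)^t\|\le Ce^{-cat}.$$

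The first $\ell^3$ units of rescaled time contain at most $\ell^3/a$ periods. Divide these into blocks of length $\lceil1/a\rceil$. By the Gaussian maximal inequality, with probability tending to one, all partial sums of $a\xi_t$ within these blocks are at most $C\sqrt{a\log\ell}$ in norm. Summation by parts and the geometric decay then give $|\hat\mu_t|\le C\sqrt{a\log\ell}$ throughout. On this event,

$$|b|\le\beta_a:=C\sqrt{(\rho/a)\log\ell}\to0.$$

Replace $b$ by its projection onto the ball of radius $\beta_a$. Its Lipschitz constant is $O(\rho/a)$, so the modified system satisfies Assumption 3.1. With probability tending to one, the two systems coincide up to time $\ell^3$. By (3.5), that interval contains, with probability tending to one, the first $K\ell^2$ rounds of the modified system for any fixed $K$. Apply Theorem 4.7(c) and Proposition 4.1. *Q.E.D.*

In the Phillips curve (2.1), $\gamma^e=(u^*,\theta u^*)$, and $B_1+B_2$ has eigenvalues $0$ and $\theta^2/(1+\theta^2)$. So in the regime of the corollary, testing both means gives

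$$N/\ell^2\Rightarrow6\Theta/\pi^2.$$

The limit does not depend on the slope, the natural rate, or the shock variances. Testing only the intercept gives $N/\ell^2\to\infty$ in probability.

**5.2. Recovering the government's model.** A watcher who runs a single replica does not know when it has become correct. He can instead run one from every initial model within distance $1$ of $x(0)$. Once all replicas coincide, he knows the government's model with certainty. This use of coalescence as a certificate comes from Propp and Wilson [15].

**Corollary 5.2.** *Let $d\ge2$, let Assumption 3.1(1) hold, and suppose that $b$ does not depend on the watcher's model. With probability tending to one as $\epsilon\to0$, all replicas coincide with the government's model from time $C\ell^3$ onward.*

*Proof.* Every replica has rejected by the first test date at which $|x-x(0)|\ge2$. With probability tending to one, this happens before time $\ell$. A replica that rejects at date $t$ thereafter equals the replica started at $t$ from $x(t)$. It is therefore enough to consider one replica for each of at most $1+\ell e^{2\ell}$ deterministic dates.

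Each of these forms a two-agent system with the government. By Theorem 4.7(a), Markov's inequality, and the Markov property, it fails to agree within time $Cj\ell^2$ with probability at most $2^{-j}$. Take $j=\lceil4\ell\rceil$ and sum over the dates. *Q.E.D.*

## 6. Concluding Remarks

Recursive learning forgets its initial condition through discounting. In the economies studied here, validation with several parameters forgets it by chance. Log disagreement wanders without drift until the two tests happen to fail in the same period. This supports the Fed watcher assumption under periodic testing, and it suggests that monitoring an extra statistic can make a government more predictable.

The analysis requires Gaussian shocks, a known covariance, and a common threshold. The drift bound also excludes the limit $a\to0$ with $\rho$ fixed, in which Cho and Kasa study escapes. We have not determined the exact order of the scalar agreement time, or whether the exponent $3$ in Corollary 5.2 can be lowered. It would be especially interesting to know whether an escape episode, during which drift dominates noise, brings the government and its watchers together or separates them.
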